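\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}

\title[Comparison of all order statistics from two heterogeneous samples]{Stochastic comparison of all order statistics from two heterogeneous samples: location, scale, Weibull-G and Gompertz--Makeham models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare order statistics of arbitrary rank from two heterogeneous samples of independent random variables. For a location family with a positive continuous density on the line, we prove that widening the gaps between the locations always makes every order statistic more dispersed if and only if the hazard rate and the reversed hazard rate are both log-concave. The minimum and the maximum of two observations already decide whether this happens. The theorem covers normal samples and, on the logarithmic scale, gives the star order for Weibull, lognormal and gamma (shape at least one) samples. For Weibull-G samples that differ only in their proportional hazards parameters, we show that weak supermajorization is equivalent to the reversed hazard rate order at every rank. When the gaps between these parameters are ordered, we also find the exact condition for the hazard rate order at each rank. In the Gompertz--Makeham model the first of these two results holds for the Makeham terms, and the second for the initial mortalities.
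\end{abstract}

\maketitle

\noindent MSC 60E15, 62G30, 62N05, 90B25

\section{Introduction}

A system of $n$ components that breaks down at the $k$-th component failure has lifetime $X_{k:n}$, the $k$-th smallest of the component lifetimes $X_1,\ldots,X_n$. The ranks $k=1$ and $k=n$ give the series and the parallel system. For independent components these two cases have product formulas, and most known comparisons between heterogeneous systems rest on them. The other ranks, which describe systems with partial redundancy, have no such formula. This paper asks which comparisons extend to every rank.

Our starting point is the work of Datta and Gupta \cite{DG} on two lifetime models. The Weibull-G distribution $W\text{-}G(\alpha,\beta,\gamma)$ is built from the odds of a baseline distribution function $G$, and has survival function
\[
\exp\Big\{-\alpha\Big(\frac{G(\gamma t)}{1-G(\gamma t)}\Big)^{\beta}\Big\},\qquad t>0 .
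\]
We take $G$ continuous and strictly increasing on $[0,\infty)$, with $G(0)=0$. The Gompertz--Makeham distribution $GM(\alpha,\beta,\lambda)$ has hazard rate $\lambda+\alpha e^{\beta t}$, where $\alpha$ is the initial mortality and $\lambda$ is the Makeham term. All parameters are positive. In \cite{DG}, minima are compared in the hazard rate order, and maxima in the reversed hazard rate and usual stochastic orders. Kundu et al.\ \cite{KCB} also study the two extremes in the Gompertz--Makeham model.

For general ranks the literature concentrates on exponential components; see the review \cite{BZ}. Pledger and Proschan \cite{PP} proved that majorization of the rates gives the usual stochastic order at every rank. For parallel systems, Dykstra et al.\ \cite{DKR} strengthened this to the reversed hazard rate order, while Boland et al.\ \cite{BEP} showed that the hazard rate order can fail. More is known when one of the samples is homogeneous. In that case Bon and P\u{a}lt\u{a}nea \cite{BP} found the exact condition for the usual stochastic order, and Kochar and Xu \cite{KX09} proved the convex transform order for maxima. Kochar and Xu \cite{KX11} obtained the star order at general ranks when there are only two types of components. The closest result to ours is that of Yu \cite{Yu}. He proved the star order at every rank between a homogeneous and an arbitrary exponential sample, and deduced the exact conditions for the dispersive and hazard rate orders. For other scale families, comparisons of this kind are given for the extremes in \cite{DYL,Ma}.

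Here both samples may be heterogeneous, with any number of distinct parameter values, and the rank is arbitrary. The main result is Theorem \ref{main}. Among location families with a positive continuous density on $\mathbb R$, it identifies those in which wider gaps between the locations give more dispersed order statistics. They are the families with log-concave hazard rate and log-concave reversed hazard rate. Theorem \ref{sharp} shows that no weaker condition on the locations works for all these families and all ranks. Yu's star order theorem is the case of a single family, the logarithm of an exponential variable, with one sample homogeneous. Our proof does not use lack of memory. It rests on Theorem \ref{index}, which gives conditions under which a later system failure is more likely to be caused by a stronger component.

We then treat hazard rates of the form $h_0(t)+\theta_i$. Theorem \ref{rh} characterizes the continuous functions $h_0$ for which weak supermajorization gives the reversed hazard rate order at every rank. Its case $h_0=0$ contains the exponential theorems of \cite{PP} and \cite{DKR} quoted above. Theorem \ref{hr} extends Yu's hazard rate criterion to two heterogeneous samples with ordered gaps, under a condition on $h_0$ that includes $h_0=0$. To the best of our knowledge, these two-sample results for general ranks are new even for exponential components.

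Section 2 contains the definitions and three lemmas. Section 3 deals with location and scale families, and Section 4 with the Gompertz--Makeham and Weibull-G models. Section 5 concludes.

\section{Definitions}

The words increasing and decreasing are used in the weak sense. For a distribution function $F$ with density $f$ we write $\ol F=1-F$. The hazard rate, the reversed hazard rate and the odds are
\[
r=f/\ol F,\qquad \tilde r=f/F,\qquad w=F/\ol F=r/\tilde r .
\]
Let $X$ and $Y$ be continuous random variables whose supports are the same interval, and let $Q_X,Q_Y$ be their quantile functions. We use the following orders \cite{SS}.
\begin{enumerate}
\item Usual stochastic order: $X\le_{st}Y$ if $\ol F_X\le\ol F_Y$.
\item Hazard rate order: $X\le_{hr}Y$ if $\ol F_Y/\ol F_X$ is increasing.
\item Reversed hazard rate order: $X\le_{rh}Y$ if $F_Y/F_X$ is increasing.
\item Dispersive order: $X\le_{disp}Y$ if $Q_Y-Q_X$ is increasing on $(0,1)$.
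\item Star order, for positive variables: $X\le_*Y$ if $Q_Y/Q_X$ is increasing on $(0,1)$, that is, if $\log X\le_{disp}\log Y$.
\end{enumerate}
Each of (2) and (3) implies (1). These three orders are unaffected by a common continuous, strictly increasing change of time. For positive continuous densities, differentiating the quantile functions gives
\begin{equation}\label{dq}
X\le_{disp}Y\iff f_Y(Q_Y(u))\le f_X(Q_X(u))\quad\text{for all }0<u<1 .
\end{equation}

\subsection{Vector majorization and the gap order}
Let $a_{1:n}\le\cdots\le a_{n:n}$ be the ordered entries of $\ul a\in\mathbb R^n$. The vector $\ul a$ is \emph{weakly supermajorized} by $\ul b$, written $\ul a\prec^w\ul b$, if
\[
\sum_{i=1}^m a_{i:n}\ge\sum_{i=1}^m b_{i:n},\qquad m=1,\ldots,n .
\]
If the totals are also equal, then $\ul a$ is \emph{majorized} by $\ul b$, written $\ul a\prec\ul b$. We say that $\ul a$ has \emph{smaller gaps} than $\ul b$, written $\ul a\prec_g\ul b$, if
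\[
a_{i+1:n}-a_{i:n}\le b_{i+1:n}-b_{i:n},\qquad i=1,\ldots,n-1 .
\]
Equivalently, $b_{i:n}-a_{i:n}$ is increasing in $i$. This is the dispersive order between the two empirical distributions. It is preserved when both vectors change sign, and a constant vector has smaller gaps than any other. Logarithms and powers of vectors are taken entrywise, and $\ul a+c$ has entries $a_i+c$.

\begin{lem}[Theorems 3.A.4 and 3.A.8 of \cite{MOA}]\label{schur}
Let $\Phi$ be symmetric and continuously differentiable on $(0,\infty)^n$. Suppose that $\partial_1\Phi\le0$ everywhere, and that $\partial_1\Phi(\ul a)\le\partial_2\Phi(\ul a)$ whenever $a_1<a_2$. Then $\ul a\prec^w\ul b$ implies $\Phi(\ul a)\le\Phi(\ul b)$.
\end{lem}

\subsection{Weighted random subsets}
Let $e_j$ be the $j$-th elementary symmetric function. Here $e_0=1$, and $e_j=0$ if $j$ is negative or exceeds the number of variables. For positive variables, Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$.

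An \emph{$m$-sample with weights} $\ul x\in(0,\infty)^n$ is a random $m$-element subset $S$ of $\{1,\ldots,n\}$ with
\[
P(S=A)=\frac{1}{e_m(\ul x)}\prod_{i\in A}x_i .
\]
This is the rejective sampling of H\'ajek \cite{Ha}. If exactly $m$ of $n$ independent components have failed by time $t$, then the failed set is an $m$-sample whose weights are the odds at $t$. For a vector $\ul g$ put $g(A)=\sum_{i\in A}g_i$.

We also use the following elementary rule. If a probability law on a finite set is proportional to positive weights $W_t$ that are differentiable at $t$, then for any fixed function $\varphi$,
\begin{equation}\label{diff}
\frac{d}{dt}E_t\varphi=\Cov_t(\varphi,\partial_t\log W_t).
\end{equation}
The next lemma is classical, and we include its short proof.

\begin{lem}\label{cov}
\begin{enumerate}[(i)]
\item For an $m$-sample $S$ there are numbers $c_{ij}\ge0$ such that, for all vectors $\ul g$ and $\ul u$,
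\[
\Cov(g(S),u(S))=\sum_{i<j}c_{ij}(g_i-g_j)(u_i-u_j).
\]
\item For $1\le j\le n$, the ratio $e_j(\ul x)/e_{j-1}(\ul x)$ is increasing in each $x_i>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $I_i$ be the indicator of $i\in S$. For $i\ne j$, let a prime denote omission of $x_i$ and $x_j$. The joint law of $(I_i,I_j)$ gives
\[
c_{ij}:=-\Cov(I_i,I_j)=x_ix_j\,\frac{(e'_{m-1})^2-e'_me'_{m-2}}{e_m^2}\ge0 .
\]
Since $\sum_jI_j$ is constant, $\Var I_i=\sum_{j\ne i}c_{ij}$. The formula follows by bilinearity.

(ii) Now let a prime denote omission of $x_i$. The ratio is $(e'_j+x_ie'_{j-1})/(e'_{j-1}+x_ie'_{j-2})$. Its derivative in $x_i$ has the sign of $(e'_{j-1})^2-e'_je'_{j-2}\ge0$.
\end{proof}

The key lemma concerns a sample in which one element is marked.

\begin{lem}\label{marked}
Let $1\le m\le n$. Let $\ul x$ and $\ul v$ be positive vectors, one increasing and the other decreasing. Let $(S,J)$ have law
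\[
P(S=A,\ J=j)\ \propto\ v_j\prod_{i\in A}x_i,\qquad |A|=m,\quad j\in A .
\]
Then $\Cov(g(S),\mathbf 1\{J>p\})\ge0$ for every increasing vector $\ul g$ and every integer $1\le p<n$.
\end{lem}

\begin{proof}
Reversing the order of the indices, replacing $\ul g$ by $-\ul g$ and passing to the complementary event interchanges the two cases of the lemma. So assume that $\ul x$ is decreasing and $\ul v$ is increasing. Constant vectors $\ul g$ contribute nothing. By linearity we may therefore take $g(S)=N:=|S\cap V|$, where $V=\{l+1,\ldots,n\}$. We must show that
\begin{equation}\label{goal}
E[N\mid J>p]\ge E[N\mid J\le p].
\end{equation}
Let $E_0$ refer to the unmarked $m$-sample with weights $\ul x$, and put
\[
\psi_j=E[N\mid J=j]=E_0[N\mid j\in S].
\]
By Lemma \ref{cov}(i), in the unmarked sample the covariance of $N$ and $I_j$ is nonnegative for $j\in V$ and nonpositive for $j\notin V$. Hence
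\begin{equation}\label{psi}
\psi_i\le E_0N\le\psi_j\qquad\text{for }i\le l<j .
\end{equation}

Suppose first that $p\le l$. By \eqref{psi}, the right side of \eqref{goal} is at most $E_0N$. The vector with entries $u_j=v_j\mathbf 1\{j>p\}$ is increasing. So Lemma \ref{cov}(i) gives
\[
E[N\mid J>p]=\frac{E_0[N\,u(S)]}{E_0[u(S)]}\ge E_0N ,
\]
which proves \eqref{goal}.

Suppose next that $p>l$. We claim that $\psi_i\le\psi_j$ for $l<i<j$. Under $E_0$, given $i\in S$, the set $S\setminus\{i\}$ is an $(m-1)$-sample from the other indices, and $\psi_i-1$ is its expected number of elements in $V$. Up to relabelling within $V$, the corresponding sample for $j$ is obtained by raising the weight of one element of $V$ from $x_j$ to $x_i$. By \eqref{diff} and Lemma \ref{cov}(i), raising a weight in $V$ increases the expected number of elements in $V$. This proves the claim. Together with \eqref{psi}, it gives $\psi_i\le\psi_j$ whenever $i\le p<j$, and \eqref{goal} follows.
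\end{proof}

\section{Results}

\subsection{Results for the component that attains the $k$-th order statistic}
Define the index $J$ by $X_J=X_{k:n}$, so that component $J$ brings the system down. In the next theorem the components are numbered from the weakest to the strongest. Conditional probabilities are the continuous versions defined by densities.

\begin{theorem}\label{index}
Let $X_1,\ldots,X_n$ be independent with values in an open interval $I$, on which their hazard rates $r_i$ and reversed hazard rates $\tilde r_i$ are positive and locally Lipschitz. Suppose that for all $i<j$,
\begin{enumerate}[(i)]
\item $r_i\ge r_j$ and $\tilde r_i\le\tilde r_j$ on $I$;
\item $r_j/r_i$ and $\tilde r_j/\tilde r_i$ are increasing on $I$.
\end{enumerate}
Then $P(J>p\mid X_{k:n}=t)$ is increasing in $t\in I$ for all $1\le k\le n$ and $1\le p<n$.
\end{theorem}

\begin{proof}
Let $A=\{i:X_i<X_{k:n}\}$. Put $T=A\cup\{J\}$ and $R=\{1,\ldots,n\}\setminus A$. Then $|T|=k$, $|R|=n-k+1$, and both sets contain $J$. The joint density of $(A,J,X_{k:n})$ at $(A,j,t)$ is
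\[
f_j(t)\prod_{i\in A}F_i(t)\prod_{i\notin T}\ol F_i(t).
\]
Divide by $\prod_{i=1}^n\ol F_i(t)$. Given $X_{k:n}=t$, the law of $(A,J)$ is then proportional to $W_t(A,j)=r_j\prod_{i\in A}w_i$. Since $w_i=r_i/\tilde r_i$, this weight has three further forms:
\begin{equation}\label{three}
W_t(A,j)=\tilde r_j\prod_{i\in T}w_i
=\Big(\prod_{i=1}^nw_i\Big)\,r_j\prod_{i\in R}\frac1{w_i}
=\frac{\prod_{i\in T}r_i\,\prod_{i\in R}\tilde r_i}{\prod_{i=1}^n\tilde r_i}.
\end{equation}
For almost every $t$, all the derivatives $a_i=(\log r_i)'(t)$ and $b_i=(\log\tilde r_i)'(t)$ exist. By (ii), the vectors $\ul a$ and $\ul b$ are increasing. The last form in \eqref{three} and the rule \eqref{diff} give
\[
\frac d{dt}P(J>p\mid X_{k:n}=t)
=\Cov_t\big(a(T),\mathbf 1\{J>p\}\big)+\Cov_t\big(b(R),\mathbf 1\{J>p\}\big).
\]

By (i), $w_i$ is decreasing in $i$. The first form in \eqref{three} shows that $(T,J)$ satisfies Lemma \ref{marked} with $x_i=w_i$ and $v_i=\tilde r_i$. The second form shows that $(R,J)$ satisfies it with $x_i=1/w_i$ and $v_i=r_i$. Thus both covariances are nonnegative. The conditional probability is locally Lipschitz in $t$, so it is increasing.
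\end{proof}

\subsection{Results for location parameters with ordered gaps}
Let $Z_1,Z_2,\ldots$ be independent with common distribution function $F$, and put
\[
X_i=\theta_i+Z_i,\qquad Y_i=\theta_i^*+Z_i,\qquad i=1,\ldots,n .
\]

\begin{theorem}\label{main}
Let $F$ have a positive continuous density on $\mathbb R$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The hazard rate $r$ and the reversed hazard rate $\tilde r$ of $F$ are log-concave.
\item For all $1\le k\le n$ and all $\ul\theta,\ul\theta^*\in\mathbb R^n$,
\[
\ul\theta\prec_g\ul\theta^*\ \Rightarrow\ X_{k:n}\le_{disp}Y_{k:n}.
\]
\item $Z_{1:2}\le_{disp}Y_{1:2}$ and $Z_{2:2}\le_{disp}Y_{2:2}$ for all $\ul\theta^*\in\mathbb R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). A positive log-concave function on $\mathbb R$ that is not increasing decays at least exponentially at $+\infty$. Since $\int_0^\infty r=\infty$, the function $r$ is increasing. In the same way, $\int_{-\infty}^0\tilde r=\infty$ shows that $\tilde r$ is decreasing.

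Arrange both parameter vectors in increasing order. Then $\ul\delta=\ul\theta^*-\ul\theta$ is increasing, and so is $\ul\eta(s)=\ul\theta+s\ul\delta$ for $0\le s\le1$. The variables $X_i^s=\eta_i(s)+Z_i$ have rates $r(t-\eta_i(s))$ and $\tilde r(t-\eta_i(s))$. They satisfy condition (i) of Theorem \ref{index} by the monotonicity just proved. Log-concavity gives condition (ii) and the local Lipschitz property.

Let $D(t,s)=P(X^s_{k:n}\le t)$, and put
\[
d_j(t,s)=f(t-\eta_j(s))\,P\big(\#\{i\ne j:X_i^s\le t\}=k-1\big)>0 .
\]
This is the joint density of $(J,X^s_{k:n})$ at $(j,t)$. The function $D$ is continuously differentiable, with
\[
\partial_tD=\sum_jd_j,\qquad \partial_sD=-\sum_j\delta_jd_j .
\]
By the implicit function theorem, the quantile function $Q_s$ of $X^s_{k:n}$ satisfies
\[
\partial_sQ_s(u)=\frac{\sum_j\delta_jd_j(Q_s(u),s)}{\sum_jd_j(Q_s(u),s)}
=E\big[\delta_J\mid X^s_{k:n}=Q_s(u)\big].
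\]
Now $\delta_J=\delta_1+\sum_{p<n}(\delta_{p+1}-\delta_p)\mathbf 1\{J>p\}$, and $\delta_{p+1}\ge\delta_p$. By Theorem \ref{index}, $\partial_sQ_s(u)$ is increasing in $u$. Integrating over $s$ shows that $Q_1-Q_0$ is increasing. (This last step is the criterion of Saunders and Moran \cite{SM}.)

(b)$\Rightarrow$(c). Take $n=2$ and $\ul\theta=(0,0)$.

(c)$\Rightarrow$(a). Put $H=-\log\ol F$ and $\phi=r\circ H^{-1}$. The function $\phi$ is positive and continuous on $(0,\infty)$. Given $y_1,y_2>0$, choose $\theta_i^*$ so that $H(-\theta_i^*)=y_i$, and let $1-u=e^{-y_1-y_2}$. The $u$-quantile of $Y_{1:2}$ is $0$, and the density there is $(1-u)(\phi(y_1)+\phi(y_2))$. The density of $Z_{1:2}$ at its $u$-quantile is $2(1-u)\phi((y_1+y_2)/2)$. By \eqref{dq},
\[
\phi(y_1)+\phi(y_2)\le2\phi\Big(\frac{y_1+y_2}2\Big),
\]
so $\phi$ is concave. Hence $\log r=\log(\phi\circ H)$ is locally Lipschitz. As $H'=\phi\circ H$, its right derivative is $\phi'_+(H(t))$, which is decreasing. Thus $r$ is log-concave.

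The dispersive order is preserved when both variables change sign. The same argument therefore applies to the variables $-Z_i$, whose hazard rate is $\tilde r(-t)$. So $\tilde r$ is log-concave.
\end{proof}

Write $\mathcal L$ for the class of distributions with a positive continuous density on $\mathbb R$ that satisfy (a). It contains the logistic distributions $\ol F(t)=1/(1+e^{t/\sigma})$, $\sigma>0$, for which $r=F/\sigma$ and $\tilde r=\ol F/\sigma$. These already show that the gap order is the exact condition on the locations.

\begin{theorem}\label{sharp}
Fix $\ul\theta,\ul\theta^*\in\mathbb R^n$. Then $X_{k:n}\le_{disp}Y_{k:n}$ holds for every $k$ and every $F\in\mathcal L$ if and only if $\ul\theta\prec_g\ul\theta^*$.
\end{theorem}

\begin{proof}
Only necessity remains. Arrange both vectors in increasing order and fix $k<n$. Put $L(t)=\sum_{i\ge k}(t-\theta_i)^+$, and define $L^*$ in the same way from $\ul\theta^*$. For the logistic distribution,
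\[
\tfrac12e^{-t^+/\sigma}\le\ol F(t)\le e^{-t^+/\sigma}.
\]
The event $X_{k:n}>t$ occurs when some $n-k+1$ variables exceed $t$, and the most likely choice of indices is $k,\ldots,n$. Therefore
\[
2^{-n}e^{-L(t)/\sigma}\le P(X_{k:n}>t)\le2^ne^{-L(t)/\sigma}.
\]
So for $y>0$, the quantile of $X_{k:n}$ at level $1-e^{-y/\sigma}$ tends to $L^{-1}(y)$ as $\sigma\to0$. It follows that $(L^*)^{-1}-L^{-1}$ is increasing on $(0,\infty)$. The function $L^{-1}$ has slope $1$ for $y<\theta_{k+1}-\theta_k$, and slope at most $1/2$ for larger $y$. The analogous statement holds for $(L^*)^{-1}$. This forces $\theta_{k+1}-\theta_k\le\theta^*_{k+1}-\theta_k^*$.
\end{proof}

For comparison with a homogeneous sample, the other sample need not come from a location family.

\begin{cor}\label{nonpar}
Let $F\in\mathcal L$. Let $U_1,\ldots,U_n$ be independent with positive continuous densities on $\mathbb R$, and suppose that $Z_1\le_{disp}U_i$ for each $i$. Then $Z_{k:n}\le_{disp}U_{k:n}$ for every $k$.
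\end{cor}

\begin{proof}
Fix $t$ and choose $\theta_i^*$ so that $F(t-\theta_i^*)=P(U_i\le t)$. Then $t$ is a quantile of the same level $u$ for $U_{k:n}$ and $Y_{k:n}$. By \eqref{dq}, $f_{U_i}(t)\le f(t-\theta_i^*)$. The density of the $k$-th order statistic at $t$ is a linear combination of the component densities, with positive coefficients that depend only on the distribution functions at $t$. Hence
\[
f_{U_{k:n}}(t)\le f_{Y_{k:n}}(t)\le f_{Z_{k:n}}(Q_{Z_{k:n}}(u)),
\]
where the second inequality comes from Theorem \ref{main}. Now apply \eqref{dq}.
\end{proof}

\begin{example}\label{normal}
For the standard normal distribution,
\[
\frac1{r(t)}=\frac1{\tilde r(-t)}=\int_0^\infty e^{-ts-s^2/2}\,ds .
\]
A mixture of log-convex functions is log-convex by H\"older's inequality, so this distribution belongs to $\mathcal L$. Let $U_i\sim N(\mu_i,\sigma_i^2)$ be independent, with arbitrary means and with $\sigma_i\ge1$. By Corollary \ref{nonpar}, $Z_{k:n}$ is distributed as a $1$-Lipschitz function of $U_{k:n}$. Consequently, for all $k$ and all $\varepsilon>0$,
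\begin{gather*}
\Var U_{k:n}\ge\Var Z_{k:n},\\
\sup_tP(t\le U_{k:n}\le t+\varepsilon)\le\sup_tP(t\le Z_{k:n}\le t+\varepsilon).
\end{gather*}
Both bounds are attained by the standard normal sample. Anti-concentration bounds for order statistics of correlated normal vectors are given in \cite{Gi,Ko}.
\end{example}

\subsection{Results for scale parameters with ordered ratios}
The relation $\log\ul\gamma\prec_g\log\ul\gamma^*$ says that each ratio $\gamma_{i+1:n}/\gamma_{i:n}$ is at most the corresponding ratio for $\ul\gamma^*$.

\begin{theorem}\label{scale}
Let $F$ be a distribution on $(0,\infty)$ with a positive continuous density. Let $X_i\sim F(\gamma_it)$ and $Y_i\sim F(\gamma_i^*t)$, $i=1,\ldots,n$, be two sets of independent random variables.
\begin{enumerate}[(i)]
\item The implication
\[
\log\ul\gamma\prec_g\log\ul\gamma^*\ \Rightarrow\ X_{k:n}\le_*Y_{k:n}
\]
holds for all $1\le k\le n$ and all positive $\ul\gamma,\ul\gamma^*$ if and only if $tr(t)$ and $t\tilde r(t)$ are log-concave functions of $\log t$.
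\item Assume this log-concavity, and let $F(t)\sim ct^a$ as $t\to0$, where $a,c>0$. If $\log\ul\gamma\prec_g\log\ul\gamma^*$, then for each $k$,
\[
X_{k:n}\le_{disp}Y_{k:n}\iff X_{k:n}\le_{st}Y_{k:n}\iff e_k(\ul\gamma^{\,a})\ge e_k((\ul\gamma^*)^a).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The variables $\log X_i$ form a location family with locations $-\log\gamma_i$. Its baseline hazard rate is $e^xr(e^x)$, and its baseline reversed hazard rate is $e^x\tilde r(e^x)$. Apply Theorem \ref{main}.

(ii) Let $Q$ and $Q^*$ be the quantile functions of $X_{k:n}$ and $Y_{k:n}$. As $t\to0$ we have $P(X_{k:n}\le t)\sim c^ke_k(\ul\gamma^{\,a})t^{ak}$. Hence
\[
\lim_{u\to0}\frac{Q^*(u)}{Q(u)}=\Big(\frac{e_k(\ul\gamma^{\,a})}{e_k((\ul\gamma^*)^a)}\Big)^{1/(ak)} .
\]
The usual stochastic order forces this limit to be at least $1$. If the limit is at least $1$, then by (i) the difference $Q^*-Q=Q\,(Q^*/Q-1)$ is a product of nonnegative increasing functions. This gives the dispersive order. Finally, the dispersive order implies $Q^*\ge Q$, because both functions tend to $0$ at $0$.
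\end{proof}

\begin{example}\label{gamma}
For the gamma distribution with shape $a$,
\[
\frac1{tr(t)}=\int_0^\infty\frac1t\Big(1+\frac st\Big)^{a-1}e^{-s}\,ds,\qquad
\frac1{t\tilde r(t)}=\int_0^1s^{a-1}e^{t(1-s)}\,ds .
\]
If $a\ge1$, both integrands are log-convex in $\log t$, so the condition of Theorem \ref{scale}(i) holds. If $a<1$ it fails, because $tr(t)$ is of order $t^a$ at $0$ and of order $t$ at infinity. The condition is preserved under powers of the variable, so it holds for every Weibull distribution. It also holds for the lognormal and log-logistic distributions, since the normal and logistic distributions belong to $\mathcal L$. It fails for the Weibull-G distribution with exponential baseline, where $tr(t)$ grows faster than any power of $t$.
\end{example}

\section{Gompertz--Makeham and Weibull-G distributions}

We treat both distributions through one model. Let $h_0\ge0$ be continuous on $[0,\infty)$. For $\theta\ge0$ put
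\[
H_\theta(t)=\int_0^th_0(s)\,ds+\theta t,\qquad q_\theta=e^{-H_\theta},\qquad p_\theta=1-q_\theta,\qquad w_\theta=p_\theta/q_\theta .
\]
Let $X_1,\ldots,X_n$ be independent with hazard rates $h_0(t)+\theta_i$. Let $Y_1,\ldots,Y_n$ be independent with hazard rates $h_0(t)+\theta_i^*$. All $\theta_i$ and $\theta_i^*$ are positive. In the proofs, the subscript $i\ge1$ stands for $\theta_i$, and $\partial_i=\partial/\partial\theta_i$. We write $D(t,\ul\theta)=P(X_{k:n}\le t)$.

\subsection{Results for vector majorized components}
As in Theorem \ref{main}, systems with two components decide the general case.

\begin{theorem}\label{rh}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item $\sinh(H_0(t)/2)/t$ is increasing on $(0,\infty)$.
\item For all $1\le k\le n$, $\ul\theta\prec^w\ul\theta^*$ implies $X_{k:n}\le_{rh}Y_{k:n}$.
\item $X_{2:2}\le_{rh}Y_{2:2}$ whenever $\theta_1=\theta_2=(\theta_1^*+\theta_2^*)/2$.
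\end{enumerate}
Moreover, for any $h_0$, if $X_{k:n}\le_{st}Y_{k:n}$ for $k=1,\ldots,n$, then $\ul\theta\prec^w\ul\theta^*$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Condition (a) says that $tH_0'\ge2\tanh(H_0/2)$. The function $2\tanh(x/2)$ is $1$-Lipschitz, so the same inequality holds for every $H_\theta$. Hence $\sinh(H_\theta/2)/t$ is increasing in $t$. Multiplying by $2e^{H_\theta/2}$ or by $2\cosh(H_\theta/2)$ shows that $w_\theta/t$ and $(\sinh H_\theta)/t$ are increasing as well.

Let $M$ count the failures by time $t$ among some $m$ of the components, and let $\ul w$ be the vector of their odds. For $1\le j\le m$,
\[
\frac{P(M=j)}{tP(M=j-1)}=\frac{e_j(\ul w/t)}{e_{j-1}(\ul w/t)} ,
\]
which is increasing in $t$ by Lemma \ref{cov}(ii). Multiplying such ratios, we find that
\begin{equation}\label{ratio}
\frac{P(M=j)}{t^dP(M=l)}\ \text{ is increasing in }t\qquad(0\le l\le m,\ \ 0\le d\le j-l).
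\end{equation}

First let $M$ refer to components $2,\ldots,n$. Then $D=P(M\ge k)+p_1P(M=k-1)$ and $\partial_1D=tq_1P(M=k-1)$. Thus
\[
\frac D{\partial_1D}=\frac1{q_1}\,\frac{P(M\ge k)}{tP(M=k-1)}+\frac{w_1}t ,
\]
which is positive and increasing. Hence $\partial_1\log D$ is decreasing in $t$.

Next let $\theta_1<\theta_2$, and let $M$ refer to components $3,\ldots,n$. Then
\[
D=P(M\ge k)+(1-q_1q_2)P(M=k-1)+p_1p_2P(M=k-2).
\]
The product $q_1q_2$ depends on the parameters only through $\theta_1+\theta_2$. Therefore
\[
(\partial_1-\partial_2)D=t(q_1-q_2)P(M=k-2).
\]
This vanishes if $k=1$. If $k\ge2$ it is positive, and
\begin{multline}\label{sum}
\frac D{(\partial_1-\partial_2)D}
=\frac{P(M\ge k)}{t^2P(M=k-2)}\cdot\frac t{q_1-q_2}\\
+\frac{P(M=k-1)}{tP(M=k-2)}\cdot\frac{1-q_1q_2}{q_1-q_2}
+\frac{p_1p_2}{t(q_1-q_2)} .
\end{multline}
The two factors that involve $M$ are increasing by \eqref{ratio}. For the other factors put $b=(\theta_2-\theta_1)/2$. Direct computation gives
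\begin{align*}
\frac{q_1-q_2}t&=\int_{\theta_1}^{\theta_2}q_\theta\,d\theta,\\
\frac{1-q_1q_2}{q_1-q_2}&=\frac{\sinh(H_1+bt)}{\sinh(bt)}=\cosh H_1+\frac{\sinh H_1}t\cdot t\coth(bt),\\
\frac{t(q_1-q_2)}{p_1p_2}&=\frac t{p_1}-\frac t{p_2}=\int_{\theta_1}^{\theta_2}\frac{t^2}{4\sinh^2(H_\theta/2)}\,d\theta .
\end{align*}
The first and third expressions are decreasing in $t$, and the second is increasing. So every term of \eqref{sum} is nonnegative and increasing. It follows that $(\partial_1-\partial_2)\log D$ is decreasing in $t$.

Fix $0<s<t$. We have shown that $\Phi(\ul\theta)=\log D(t,\ul\theta)-\log D(s,\ul\theta)$ satisfies the hypotheses of Lemma \ref{schur}. Thus $\ul\theta\prec^w\ul\theta^*$ gives $\Phi(\ul\theta)\le\Phi(\ul\theta^*)$. As $s<t$ are arbitrary, $D(t,\ul\theta^*)/D(t,\ul\theta)$ is increasing in $t$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). For $0<s<t$, statement (c) says that the smooth function $\theta\mapsto\log p_\theta(t)-\log p_\theta(s)$ is midpoint convex on $(0,\infty)$. Its second derivative is therefore nonnegative:
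\[
\frac{s^2}{4\sinh^2(H_\theta(s)/2)}-\frac{t^2}{4\sinh^2(H_\theta(t)/2)}\ge0 .
\]
So $\sinh(H_\theta(s)/2)/s\le\sinh(H_\theta(t)/2)/t$. Letting $\theta\to0$ gives (a).

For the last assertion put $m=n-k+1$. The probability $P(X_{k:n}>t)$ lies between $\exp\{-mH_0(t)-t\sum_{i\le m}\theta_{i:n}\}$ and $\binom nm$ times this quantity. The analogous bounds hold for $Y_{k:n}$. Letting $t\to\infty$, we see that $X_{k:n}\le_{st}Y_{k:n}$ forces $\sum_{i\le m}\theta_{i:n}\ge\sum_{i\le m}\theta^*_{i:n}$.
\end{proof}

The hazard rate order cannot replace the reversed hazard rate order in (b). This was shown in \cite{BEP} for $k=n=3$, and the next example covers every rank $k\ge2$ when $n\ge3$.

\begin{example}
Let $h_0=0$, $n\ge3$, $2\le k\le n$ and $\theta_1^*<\cdots<\theta_n^*$. If $k<n$, form $\ul\theta$ by replacing the two smallest entries by their average. If $k=n$, average the two largest entries instead. Then $\ul\theta\prec\ul\theta^*$. In each vector a unique set of $n-k+1$ indices has the smallest sum, and this sum $\kappa$ is the same for both vectors. So both survival functions are asymptotic to $e^{-\kappa t}$, and their ratio tends to $1$ at $0$ and at infinity. The ratio is not constant, because $D(t,\ul\theta)\sim e_k(\ul\theta)t^k$ as $t\to0$ and $e_k(\ul\theta)>e_k(\ul\theta^*)$. Hence it is not monotone.
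\end{example}

\subsection{Results for components with ordered gaps}
Under the gap order, the hazard rate comparison has an exact criterion at each rank.

\begin{theorem}\label{hr}
Suppose that $(1-e^{-H_0(t)})/t$ is decreasing on $(0,\infty)$, and put $c=h_0(0)$. If $\ul\theta\prec_g\ul\theta^*$, then for each $k$,
\[
X_{k:n}\le_{hr}Y_{k:n}\iff X_{k:n}\le_{st}Y_{k:n}\iff e_k(\ul\theta+c)\ge e_k(\ul\theta^*+c).
\]
\end{theorem}

\begin{proof}
The first statement implies the second. The second implies the third, since $D(t,\ul\theta)\sim e_k(\ul\theta+c)t^k$ as $t\to0$. We prove that the third implies the first, in three steps.

\emph{Step 1.} The function $\ell_\theta=\partial_t\log w_\theta=(h_0+\theta)/p_\theta$ is increasing in $\theta>0$. Indeed, its derivative in $\theta$ has the sign of $w_\theta-t(h_0+\theta)$. The assumption on $H_0$ says that $e^{H_0}-1\ge th_0$, and so
\[
w_\theta=e^{H_0+\theta t}-1\ge e^{H_0}-1+\theta t\ge t(h_0+\theta).
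\]

\emph{Step 2.} Let $\ul\eta$ be a positive increasing vector. Let $\ul\delta$ be a decreasing vector such that
\begin{equation}\label{start}
\sum_i\delta_i\,\partial_ie_k(\ul\eta+c)\ge0 .
\end{equation}
We claim that $B(t)=-\sum_i\delta_i\,\partial_i\log(1-D(t,\ul\eta))$ is increasing in $t$.

In the system with parameters $\ul\eta$, let $N$ be the number of failures by time $t$, let $R$ be the set of survivors, and let $\ul w$ be the vector of odds. Then $\partial_iD=tP(N=k-1,\ i\in R)$, and therefore
\begin{equation}\label{B}
B(t)=t\cdot\frac{P(N=k-1)}{P(N\le k-1)}\cdot E[\delta(R)\mid N=k-1].
\end{equation}
The middle factor equals $e_{k-1}(\ul w)/\sum_{j\le k-1}e_j(\ul w)$. It is increasing in $t$ by Lemma \ref{cov}(ii).

Given $N=k-1$, the set $R$ is an $(n-k+1)$-sample with weights $1/w_i$. By \eqref{diff}, the derivative of the last factor in \eqref{B} is the conditional covariance of $\delta(R)$ and $-\sum_{i\in R}\ell_{\eta_i}$. Both $\delta_i$ and $-\ell_{\eta_i}$ are decreasing in $i$, the latter by Step 1. So this covariance is nonnegative by Lemma \ref{cov}(i). Also $w_i/t\to\eta_i+c$ as $t\to0$, and hence
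\[
P(i\in R\mid N=k-1)=\frac{(\partial_ie_k)(\ul w)}{e_{k-1}(\ul w)}\longrightarrow\frac{\partial_ie_k(\ul\eta+c)}{e_{k-1}(\ul\eta+c)} .
\]
By \eqref{start}, the last factor in \eqref{B} has a nonnegative limit at $0$. All three factors are thus nonnegative and increasing, which proves the claim.

\emph{Step 3.} Arrange $\ul\theta$ and $\ul\theta^*$ in increasing order, so that $\ul d=\ul\theta-\ul\theta^*$ is decreasing. Consider the differential equation
\[
\eta_i'(s)=d_i-\frac{\sum_jd_j\,\partial_je_k(\ul\eta(s)+c)}{\sum_j\partial_je_k(\ul\eta(s)+c)},\qquad\ul\eta(0)=\ul\theta^* .
\]
The right side is smooth and bounded on $(0,\infty)^n$, and $\eta_1'\ge0$. For $s\le1$,
\[
\eta_{i+1}(s)-\eta_i(s)=(1-s)(\theta^*_{i+1}-\theta^*_i)+s(\theta_{i+1}-\theta_i)\ge0 .
\]
So all coordinates stay at least $\theta_1^*$, and the solution exists on $[0,1]$. By construction, $e_k(\ul\eta(s)+c)$ is constant.

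The vectors $\ul\eta(1)$ and $\ul\theta$ have the same gaps, so $\ul\theta=\ul\eta(1)+\tau$ for some real $\tau$. Since $e_k(\ul\theta+c)\ge e_k(\ul\theta^*+c)=e_k(\ul\eta(1)+c)$, we have $\tau\ge0$. Extend the path by $\ul\eta(s)=\ul\eta(1)+(s-1)\tau$ for $1\le s\le2$.

On both pieces, Step 2 applies with $\ul\delta=\ul\eta'(s)$. Integrating over $0\le s\le2$ shows that
\[
\log(1-D(t,\ul\theta^*))-\log(1-D(t,\ul\theta))
\]
is increasing in $t$. This is the hazard rate order.
\end{proof}

\subsection{Results for the two distributions}
In the next two corollaries, the variables within each sample are independent.

\begin{cor}\label{WG}
Let $X_i\sim W\text{-}G(\alpha_i,\beta,\gamma)$ and $Y_i\sim W\text{-}G(\alpha_i^*,\beta,\gamma)$, $i=1,\ldots,n$, with a common baseline $G$.
\begin{enumerate}[(i)]
\item $X_{k:n}\le_{rh}Y_{k:n}$ for every $k$ if and only if $\ul\alpha\prec^w\ul\alpha^*$.
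\item If $\ul\alpha\prec_g\ul\alpha^*$, then $X_{k:n}\le_{hr}Y_{k:n}$ if and only if $e_k(\ul\alpha)\ge e_k(\ul\alpha^*)$.
\item If $\log\ul\alpha\prec_g\log\ul\alpha^*$, then $X_{k:n}\le_{st}Y_{k:n}$ if and only if $e_k(\ul\alpha)\ge e_k(\ul\alpha^*)$.
\end{enumerate}
\end{cor}

\begin{proof}
The change of time $t\mapsto(G(\gamma t)/(1-G(\gamma t)))^\beta$ turns the variables into exponential ones with rates $\alpha_i$ and $\alpha_i^*$. Parts (i) and (ii) follow from Theorems \ref{rh} and \ref{hr} with $h_0=0$. Part (iii) follows from Theorem \ref{scale}(ii) and Example \ref{gamma} with $a=1$.
\end{proof}

For $k=n$, the sufficiency in (i) is Theorem 4 of \cite{DG}. That theorem is printed with weak submajorization, but its proof yields the statement for $\prec^w$.

\begin{cor}\label{GM}
\begin{enumerate}[(i)]
\item Let $X_i\sim GM(\alpha,\beta,\lambda_i)$ and $Y_i\sim GM(\alpha,\beta,\lambda_i^*)$. Then $X_{k:n}\le_{rh}Y_{k:n}$ for every $k$ if and only if $\ul\lambda\prec^w\ul\lambda^*$.
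\item Let $X_i\sim GM(\alpha_i,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$, with $\ul\alpha\prec_g\ul\alpha^*$. Then $X_{k:n}\le_{hr}Y_{k:n}$ if and only if $e_k(\ul\alpha+\lambda)\ge e_k(\ul\alpha^*+\lambda)$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Take $h_0(t)=\alpha e^{\beta t}$ and $\theta_i=\lambda_i$. Then $\sinh(H_0/2)$ is convex and vanishes at $0$, so condition (a) of Theorem \ref{rh} holds.

(ii) In the time scale $x=(e^{\beta t}-1)/\beta$, the hazard rates are $h_0(x)+\alpha_i$ with $h_0(x)=\lambda/(1+\beta x)$. The function $1-e^{-H_0}$ is concave and vanishes at $0$. So Theorem \ref{hr} applies with $c=\lambda$.
\end{proof}

The conclusion of \cite{DG} suggests that the Makeham terms do not influence the order statistics. This is true for the minimum when their sum is fixed. At every other rank, averaging two unequal Makeham terms changes the distribution, because it strictly increases $e_k(\ul\lambda+\alpha)$. Corollary \ref{GM}(i) gives the direction of the change.

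\begin{example}
In Corollary \ref{WG} take $\ul\alpha=(2,3,5)$ and $\ul\alpha^*=(1,3,7)$. Neither vector weakly supermajorizes the other, but $\ul\alpha\prec_g\ul\alpha^*$. The values of $(e_1,e_2,e_3)$ are $(10,31,30)$ and $(11,31,21)$ respectively. Hence $X_{2:3}\le_{hr}Y_{2:3}$ and $X_{3:3}\le_{hr}Y_{3:3}$, although the minima are ordered the other way. The ratios of consecutive entries are ordered too. So for exponential components with these rates, Theorem \ref{scale} adds the star and dispersive orders at $k=2$ and $k=3$.
\end{example}

\section{Conclusion}

We have found two settings with independent components in which a comparison that holds for the extremes of two observations holds at every rank and every sample size. In a location family with a positive continuous density on the line, ordered gaps give the dispersive order exactly when the hazard rate and the reversed hazard rate are log-concave. The corresponding statement for scale families concerns ordered ratios and the star order. For hazard rates $h_0(t)+\theta_i$, weak supermajorization gives the reversed hazard rate order exactly when $\sinh(H_0(t)/2)/t$ is increasing.

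In the latter model, if $(1-e^{-H_0(t)})/t$ is decreasing and the gaps are ordered, one inequality between elementary symmetric functions decides the hazard rate order at each rank. Corollaries \ref{WG} and \ref{GM} apply these results to the Weibull-G and Gompertz--Makeham models, with one parameter vector varying at a time. We have not treated the likelihood ratio order, or the simultaneous variation of several parameter vectors at the intermediate ranks.

\begin{thebibliography}{99}

\bibitem{BZ} N. Balakrishnan and P. Zhao, Ordering properties of order statistics from heterogeneous populations: a review with an emphasis on some recent developments, \emph{Probab. Engrg. Inform. Sci.} 27 (2013), 403--443.

\bibitem{BEP} P. J. Boland, E. El-Neweihi and F. Proschan, Applications of the hazard rate ordering in reliability and order statistics, \emph{J. Appl. Probab.} 31 (1994), 180--192.

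\bibitem{BP} J.-L. Bon and E. P\u{a}lt\u{a}nea, Comparison of order statistics in a random sequence to the same statistics with i.i.d. variables, \emph{ESAIM Probab. Stat.} 10 (2006), 1--10.

\bibitem{DG} M. Datta and N. Gupta, A stochastic comparison study for the smallest and largest ordered statistic from Weibull-G and Gompertz Makeham distribution, arXiv:2002.12474 (2020).

\bibitem{DYL} W. Ding, J. Yang and X. Ling, On the skewness of extreme order statistics from heterogeneous samples, \emph{Comm. Statist. Theory Methods} 46 (2017), 2315--2331.

\bibitem{DKR} R. Dykstra, S. C. Kochar and J. Rojo, Stochastic comparisons of parallel systems of heterogeneous exponential components, \emph{J. Statist. Plann. Inference} 65 (1997), 203--211.

\bibitem{Gi} A. Giessing, Anti-concentration of suprema of Gaussian processes and Gaussian order statistics, arXiv:2310.12119 (2023).

\bibitem{Ha} J. H\'ajek, Asymptotic theory of rejective sampling with varying probabilities from a finite population, \emph{Ann. Math. Statist.} 35 (1964), 1491--1523.

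\bibitem{KX09} S. C. Kochar and M. Xu, Comparisons of parallel systems according to the convex transform order, \emph{J. Appl. Probab.} 46 (2009), 342--352.

\bibitem{KX11} S. C. Kochar and M. Xu, On the skewness of order statistics in multiple-outlier models, \emph{J. Appl. Probab.} 48 (2011), 271--284.

\bibitem{Ko} D. Kozbur, Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing, arXiv:2107.10766 (2021).

\bibitem{KCB} A. Kundu, S. Chowdhury and N. Balakrishnan, Ordering properties of the smallest and largest lifetimes in Gompertz--Makeham model, arXiv:1912.04171 (2019).

\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, New York, 2011.

\bibitem{Ma} K. Masoumifard, Equivalence of the hazard rate and usual stochastic orders for parallel systems, arXiv:1912.00798 (2019).

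\bibitem{PP} G. Pledger and F. Proschan, Comparisons of order statistics and of spacings from heterogeneous distributions, in \emph{Optimizing Methods in Statistics} (J. S. Rustagi, ed.), Academic Press, New York, 1971, 89--113.

\bibitem{SM} I. W. Saunders and P. A. P. Moran, On the quantiles of the gamma and $F$ distributions, \emph{J. Appl. Probab.} 15 (1978), 426--432.

\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, New York, 2007.

\bibitem{Yu} Y. Yu, On stochastic comparisons of order statistics from heterogeneous exponential samples, arXiv:1607.06564 (2016).

\end{thebibliography}

\end{document}
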